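\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lt}{\mathrm{L}}
\newcommand{\mbf}{\mathbf f}
\newcommand{\mbg}{\mathbf g}
\newcommand{\mbv}{\mathbf v}
\newcommand{\mbx}{\mathbf x}
\newcommand{\mby}{\mathbf y}
\newcommand{\mbz}{\mathbf z}
\newcommand{\mmin}{\mu_{\min}}
\newcommand{\mmax}{\mu_{\max}}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Exp}{Exp}

\title[Bi-invariant Geodesic Regression: A Short Proof]{Bi-invariant Geodesic Regression:\\ A Short Proof of Existence, Uniqueness, and Convergence}
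\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bi-invariant geodesic regression fits a geodesic to data in a Lie group without using a metric. Hanik and von Tycowicz proved that, for concentrated data, the estimator exists, is locally unique, and is the limit of a linearly convergent iteration. Their proof expands the iteration in series of Lie brackets. We give a short proof of the full theorem that uses no brackets and no series. Inside a one-parameter subgroup, the iteration is exactly gradient descent for linear regression, and this determines its differential at the identity. A single Lipschitz estimate then yields all assertions.
\end{abstract}

\maketitle

\section{Introduction}

Observations such as the pose of a robot or the relative position of two bones are elements of a Lie group. A change of reference frame translates all observations at once, and a statistical estimate should be translated along with them. Least squares methods do not guarantee this, because many groups have no bi-invariant Riemannian metric.

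Pennec and Arsigny~\cite{PA13} solved this problem for the mean by replacing the metric with a bi-invariant connection, and they analyzed their mean through a fixed point iteration. Schade, von Tycowicz, and Hanik~\cite{STH25} used the same connection to define a bi-invariant version of Fletcher's geodesic regression~\cite{Fle13}, together with an algorithm.

Local existence and uniqueness of this estimator and linear convergence of the algorithm are due to Hanik and von Tycowicz~\cite[Theorem~4.8]{HT26}. Theirs is the only earlier proof that we know of. It writes the inverted derivatives of the geodesic map as series with Bernoulli coefficients and extracts the linear part of the iteration by repeated use of the Baker--Campbell--Hausdorff formula. It then controls the remainder through its analyticity and bracket structure, and it establishes an invariant ball and a contraction in two separate arguments.

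In this work, we prove the same theorem without these expansions. A differential is determined by its values on a spanning set, so it is enough to run the algorithm on points that lie in a common one-parameter subgroup. There, the problem is linear regression on the real line. The fundamental theorem of calculus then bounds the remainder, and one inequality gives both the invariant ball and the contraction.

Several ingredients are taken from earlier work. The use of Banach's theorem follows~\cite{PA13,HT26}. The splitting into a linear map and a remainder, the operator $M$, and the form of the constants are those of~\cite{HT26}; comparing a geodesic scheme with its linear model is also the idea behind the proximity method of Wallner and Dyn~\cite{WD05}. That the estimator reduces to least squares on $\R^n$ was noted in~\cite[Remark~1]{STH25}. Differentiating along one-parameter subgroups is the textbook way to show $\dd_0\exp=I$, and our treatment of the invariant ball is modeled on the usual proof of the implicit function theorem. Our contribution is the observation that the one-dimensional Euclidean case already contains everything that the theorem needs.

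Section~\ref{sec:background} defines the estimator and the algorithm. Section~\ref{sec:expansion} compares the algorithm with its Euclidean counterpart. Section~\ref{sec:main} proves the theorem, first at the identity and then at an arbitrary point.

\section{Background and Problem Setting}\label{sec:background}

\subsection{Bi-invariant Geodesic Regression}

Let $G$ be a Lie group of finite positive dimension with identity $e$ and left translations $\Lt_g$. We use the canonical Cartan--Schouten connection. On a sufficiently small open normal convex neighborhood $U$ of $e$, its exponential, its logarithm, and its geodesic $t\mapsto\gamma_t(g,f)\in U$ from $g$ to $f$ are the smooth maps
\begin{equation}\label{eq:maps}
\begin{gathered}
\Exp_g(v)=g\exp\bigl(\dd_g\Lt_{g^{-1}}(v)\bigr),\qquad
\Log_g(f)=\dd_e\Lt_g\bigl(\log(g^{-1}f)\bigr),\\
\gamma_t(g,f)=g\exp\bigl(t\log(g^{-1}f)\bigr),\qquad t\in[0,1];
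\end{gathered}
\end{equation}
see~\cite[Corollary~5.1]{PL20}. Here, $\exp$ is the group exponential, which maps $V:=\log(U)$ diffeomorphically onto $U$. All maps are applied to tuples entry by entry.

Throughout, $t_1,\dots,t_N\in[0,1]$ are fixed and \emph{not all equal}. We abbreviate
$$w_{i0}:=1-t_i,\qquad w_{i1}:=t_i,$$
and write $\partial_0\gamma_t$ and $\partial_1\gamma_t$ for the derivatives of $\gamma_t$ in its first and second argument. For endpoints $\mbg=(g_0,g_1)\in U^2$ and data $\mbf=(f_1,\dots,f_N)\in U^N$, let $\mbv(\mbg,\mbf):=(v_0,v_1)$ with
\begin{equation}\label{eq:v}
v_j:=\sum_{i=1}^N w_{ij}^2\,\bigl(\partial_j\gamma_{t_i}(\mbg)\bigr)^{-1}\bigl(\Log_{\gamma_{t_i}(\mbg)}(f_i)\bigr)\in T_{g_j}G .
\end{equation}
A summand with $w_{ij}=0$ is read as zero, which is also its value in the series of~\cite{HT26}. Since $\gamma_t(\exp u,e)=\exp((1-t)u)$ and $\gamma_t(e,\exp u)=\exp(tu)$ for small $u$, we have $\partial_j\gamma_{t_i}(e,e)=w_{ij}I$. We may therefore shrink $U$ so that the inverses in all other summands exist on $U^2$. Then $\mbv$ is smooth.

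\begin{definition}[\cite{STH25}]
A \emph{bi-invariant estimator} for the data $\mbf$ is a geodesic whose pair of endpoints $\hat\mbg$ satisfies $\mbv(\hat\mbg,\mbf)=0$. We identify the estimator with $\hat\mbg$.
\end{definition}

\subsection{Iterative Algorithm and Equivariance}

Given a stepsize $\lambda>0$ and an initial pair $\mbg^{(0)}$, the algorithm of~\cite{STH25} computes
\begin{equation}\label{eq:algorithm}
\mbg^{(n+1)}:=\Exp_{\mbg^{(n)}}\bigl(\lambda\,\mbv(\mbg^{(n)},\mbf)\bigr),\qquad n=0,1,\dots
\end{equation}
The same formulas define the estimator and the algorithm on every translate $hU$. The following fact from~\cite{STH25,HT26} is needed only for Corollary~\ref{cor:general}.

\begin{proposition}[Translation-equivariance]\label{prop:equivariance}
For $h\in G$, the map $\mbg\mapsto h\mbg$ is a bijection between the estimators for $\mbf$ in $U^2$ and those for $h\mbf$ in $(hU)^2$. It takes iterates~\eqref{eq:algorithm} for $\mbf$ to iterates for $h\mbf$.
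\end{proposition}

\begin{proof}
By~\eqref{eq:maps}, we have $\gamma_t(h\mbg)=h\gamma_t(\mbg)$, and hence $\partial_j\gamma_t(h\mbg)\circ\dd\Lt_h=\dd\Lt_h\circ\partial_j\gamma_t(\mbg)$. Also, $\Log_{hg}(hf)=\dd\Lt_h(\Log_g(f))$. Thus, $\mbv(h\mbg,h\mbf)=\dd\Lt_h(\mbv(\mbg,\mbf))$, which proves the first claim. The second now follows from $\Exp_{hg}(\dd\Lt_h(v))=h\Exp_g(v)$.
\end{proof}

\section{Preliminaries and Local Linearization}\label{sec:expansion}

\subsection{The Euclidean Update}

Fix any inner product on $T_eG$ and give each $(T_eG)^k$ the orthogonal sum inner product. All resulting vector and operator norms are written $\|\cdot\|$. We use the variables
$$\mbx=(x_0,x_1)\in(T_eG)^2,\qquad \mby=(y_1,\dots,y_N)\in(T_eG)^N,\qquad \mbz=(\mbx,\mby).$$
The design operator of linear regression and its adjoint are given by
$$(M\mbx)_i:=w_{i0}x_0+w_{i1}x_1,\qquad (M^*\mby)_j=\sum_{i=1}^Nw_{ij}y_i .$$
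An affine function of $t$ with two distinct zeros vanishes, so $M$ is injective. The smallest and largest eigenvalues $\mmin$ and $\mmax$ of $M^*M$ are therefore positive. By the spectral theorem,
\begin{equation}\label{eq:norms}
\|M^*\|=\sqrt{\mmax}\qquad\text{and}\qquad \|I-\lambda M^*M\|=1-\lambda\mmin\quad\text{for }\lambda\in\Lambda:=[0,1/\mmax].
\end{equation}
One step of gradient descent for $\frac12\|\mby-M\mbx\|^2$ is the map
$$\Phi(\mbz,\lambda):=\mbx+\lambda M^*(\mby-M\mbx)=(I-\lambda M^*M)\mbx+\lambda M^*\mby ,$$
which is linear in $\mbz$.

\subsection{The Update Map}

Put $\mbg=\exp(\mbx)$, $\mbf=\exp(\mby)$, and $\bar v_j:=\dd_{g_j}\Lt_{g_j^{-1}}(v_j)\in T_eG$. In logarithmic coordinates, one step of~\eqref{eq:algorithm} is the map $\Psi=(\Psi_0,\Psi_1)$ with
$$\Psi_j(\mbz,\lambda):=\log\bigl(\Exp_{g_j}(\lambda v_j)\bigr)=\log\bigl(g_j\exp(\lambda\bar v_j)\bigr).$$
At $\mbz=0$, we have $g_j=e$ and $\bar v_j=0$, so $\Psi(0,\lambda)=0$. As $\Lambda$ is bounded, there is a closed ball $Z:=\{\|\mbz\|\le\rho\}\subset V^{N+2}$, $\rho>0$, such that $\lambda\bar v_j\in V$ and $g_j\exp(\lambda\bar v_j)\in U$ on $Z\times\Lambda$. These conditions are open, so $\Psi$ is smooth on a neighborhood of $Z\times\Lambda$. Moreover, $\exp$ is injective on $V$. For $\mbz\in Z$ and $0<\lambda\le1/\mmax$, this gives
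\begin{equation}\label{eq:fixed}
\Psi(\mbz,\lambda)=\mbx\quad\Longleftrightarrow\quad\mbv(\mbg,\mbf)=0 .
\end{equation}

\subsection{Comparison of the Two Updates}

The following lemma is the only place where we evaluate $\Psi$ away from the origin.

\begin{lemma}\label{lem:line}
Let $u\in T_eG$ and $\lambda\in\Lambda$. Then $\Psi(\mbz,\lambda)=\Phi(\mbz,\lambda)$ for all sufficiently small $\mbz\in(\R u)^{N+2}$.
\end{lemma}

\begin{proof}
The curve $c(s):=\exp(su)$ satisfies $c(p)c(q)=c(p+q)$ and $\dot c(p)=\dd_e\Lt_{c(p)}(u)$. For small $p,q\in\R$, the formulas~\eqref{eq:maps} thus become
\begin{equation}\label{eq:line}
\begin{gathered}
\Exp_{c(p)}\bigl(q\,\dot c(p)\bigr)=c(p+q),\qquad \Log_{c(p)}\bigl(c(q)\bigr)=(q-p)\,\dot c(p),\\
\gamma_t\bigl(c(p),c(q)\bigr)=c\bigl((1-t)p+tq\bigr).
\end{gathered}
\end{equation}
Write $x_j=p_ju$, $y_i=q_iu$, and $m_i:=w_{i0}p_0+w_{i1}p_1$. Then $\gamma_{t_i}(c(p_0),c(p_1))=c(m_i)$, and differentiation with respect to $p_j$ gives
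$$\partial_j\gamma_{t_i}(\mbg)\bigl(\dot c(p_j)\bigr)=w_{ij}\,\dot c(m_i).$$
The logarithm in~\eqref{eq:v} equals $(q_i-m_i)\,\dot c(m_i)$. Hence, $v_j=\sum_iw_{ij}(q_i-m_i)\,\dot c(p_j)$, and
\[
\Psi_j(\mbz,\lambda)=\Bigl(p_j+\lambda\sum_{i=1}^Nw_{ij}(q_i-m_i)\Bigr)u=\Phi_j(\mbz,\lambda).\qedhere
\]
\end{proof}

Smoothness turns this identity into an estimate on all of $Z$. Let $C>0$ be an upper bound for the norm of the bilinear map $\partial_\lambda\partial_\mbz^2\Psi$ on the compact set $Z\times\Lambda$.

\begin{lemma}\label{lem:remainder}
The difference $E:=\Psi-\Phi$ satisfies $\|\partial_\mbz E(\mbz,\lambda)\|\le C\lambda\|\mbz\|$ on $Z\times\Lambda$.
\end{lemma}

\begin{proof}
Let $F:=\partial_\mbz E$. By Lemma~\ref{lem:line}, the linear map $F(0,\lambda)$ vanishes on every subspace $(\R u)^{N+2}$. These subspaces span $(T_eG)^{N+2}$, so $F(0,\lambda)=0$. Also $F(\mbz,0)=0$, because $\Psi(\mbz,0)=\mbx=\Phi(\mbz,0)$. Therefore,
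$$F(\mbz,\lambda)=\int_0^\lambda\!\!\int_0^1\frac{\partial^2}{\partial\tau\,\partial s}\bigl[F(s\mbz,\tau)\bigr]\,\dd s\,\dd\tau .$$
Since $\Phi$ is linear in $\mbz$, the integrand is $\partial_\lambda\partial_\mbz^2\Psi(s\mbz,\tau)(\mbz,\cdot\,)$. Its norm is at most $C\|\mbz\|$.
\end{proof}

\section{Local Existence, Uniqueness, and Convergence}\label{sec:main}

\subsection{Data Concentrated at the Identity}

Let $B_R:=\{\mbx\in(T_eG)^2:\|\mbx\|\le R\}$. We use Banach's Fixed Point Theorem: a self-map of a nonempty complete metric space with Lipschitz constant less than one has exactly one fixed point.

\begin{theorem}[{Hanik and von Tycowicz~\cite[Theorem~4.8]{HT26}}]\label{thm:main}
Let $t_1,\dots,t_N\in[0,1]$ be not all equal, let $\alpha>\alpha^*:=\sqrt{N\mmax}/\mmin$, and set
$$r^*:=\min\biggl\{\frac{\rho}{\alpha+\sqrt N},\ \frac{\mmin(\alpha-\alpha^*)}{C(\alpha+\sqrt N)^2}\biggr\}.$$
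Let $0<r\le r^*$, and let $f_i=\exp(y_i)$ with $\|y_i\|\le r$ for $i=1,\dots,N$. Then the following holds.
\begin{enumerate}
\item[(i)] There is exactly one bi-invariant estimator $\hat\mbg=\exp(\hat\mbx)$ with $\hat\mbx\in B_{\alpha r}$.
\item[(ii)] The number $\eta:=\mmin-C(\alpha+\sqrt N)r$ is positive. For every stepsize $0<\lambda\le1/\mmax$ and every $\mbx^{(0)}\in B_{\alpha r}$, the iterates $\mbx^{(n+1)}:=\Psi(\mbx^{(n)},\mby,\lambda)$ stay in $B_{\alpha r}$ and satisfy
$$\|\mbx^{(n)}-\hat\mbx\|\le(1-\lambda\eta)^n\,\|\mbx^{(0)}-\hat\mbx\|.$$
\item[(iii)] The corresponding iterates $\mbg^{(n)}=\exp(\mbx^{(n)})$ of~\eqref{eq:algorithm} converge linearly: in any Riemannian metric on $G^2$, their distance to $\hat\mbg$ is $\mathcal O\bigl((1-\lambda\eta)^n\bigr)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\varepsilon:=C(\alpha+\sqrt N)r$, so that $\eta=\mmin-\varepsilon$. The second bound on $r$ says that $\varepsilon(\alpha+\sqrt N)\le\mmin\alpha-\sqrt{N\mmax}$, or equivalently,
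\begin{equation}\label{eq:margin}
\bigl(\sqrt{\mmax}+\varepsilon\bigr)\sqrt N\le\eta\alpha .
\end{equation}
In particular, $\eta>0$.

Fix $0<\lambda\le1/\mmax$. On the convex set $K:=B_{\alpha r}\times\{\|\mby\|\le\sqrt N r\}$, we have $\|\mbz\|\le(\alpha+\sqrt N)r\le\rho$. By Lemma~\ref{lem:remainder} and the mean value inequality, $E(\cdot,\lambda)$ is $\lambda\varepsilon$-Lipschitz on $K$. Adding $\Phi$ and using~\eqref{eq:norms}, we obtain for all $\mbz,\mbz'\in K$
\begin{equation}\label{eq:key}
\|\Psi(\mbz,\lambda)-\Psi(\mbz',\lambda)\|\le(1-\lambda\eta)\,\|\mbx-\mbx'\|+\lambda\bigl(\sqrt{\mmax}+\varepsilon\bigr)\|\mby-\mby'\| .
\end{equation}

Now let $\mby$ be the given data, for which $\|\mby\|\le\sqrt Nr$. With $\mby'=\mby$, inequality~\eqref{eq:key} shows that $\Psi(\cdot,\mby,\lambda)$ has Lipschitz constant $1-\lambda\eta\in(0,1)$ on $B_{\alpha r}$. With $\mbz'=0$, it shows together with~\eqref{eq:margin} that
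$$\|\Psi(\mbx,\mby,\lambda)\|\le(1-\lambda\eta)\,\alpha r+\lambda\eta\,\alpha r=\alpha r\qquad\text{for }\mbx\in B_{\alpha r}.$$
Thus, $\Psi(\cdot,\mby,\lambda)$ is a contraction of $B_{\alpha r}$ into itself and has exactly one fixed point $\hat\mbx$ there. By~\eqref{eq:fixed}, this proves (i) and shows that $\hat\mbx$ does not depend on $\lambda$. Each step multiplies the distance to $\hat\mbx$ by at most $1-\lambda\eta$, which proves (ii). Finally, (iii) holds because the smooth map $\exp$ is Lipschitz on the compact ball $B_{\alpha r}$.
\end{proof}

\begin{remark}[Comparison of the constants]
The threshold $\alpha^*$ is that of~\cite{HT26}. The stepsizes considered there are $0<\lambda\le\min(\lambda_0,1/\mmax)$ for some $\lambda_0>0$, and all of them are covered above. The rate there is $\eta=\mmin-C'(\alpha+\sqrt N)r$, where $C'$ is a constant such that $\|\partial_\mbx E\|\le C'\lambda(\|\mbx\|+\|\mby\|)$ near $\mbz=0$. By Lemma~\ref{lem:remainder}, $C$ is such a constant. Any other choice of $C'$ can also be used in (ii) after decreasing $r^*$, since $B_{\alpha r}$ remains invariant and $\|\partial_\mbx\Psi\|\le1-\lambda\mmin+\lambda C'(\alpha+\sqrt N)r$ on it. As in~\cite{HT26}, the bounds are explicit up to the size of the coordinate neighborhood and a bound on derivatives of $\Psi$.
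\end{remark}

\subsection{Equivariance and General Local Data}

A translation moves the theorem to any other point of the group.

\begin{corollary}[{\cite[Corollary~4.10]{HT26}}]\label{cor:general}
Let $\alpha$, $r$, $\eta$, and $\lambda$ be as in Theorem~\ref{thm:main}. Let $h\in G$ and $f_1,\dots,f_N\in hU$ satisfy $\|\log(h^{-1}f_i)\|\le r$ for all $i$. Then $h\exp(B_{\alpha r})$ contains exactly one bi-invariant estimator $\hat\mbg$. For every initial pair in this set, the iterates~\eqref{eq:algorithm} stay in it and satisfy
$$\bigl\|\log(h^{-1}\mbg^{(n)})-\log(h^{-1}\hat\mbg)\bigr\|\le(1-\lambda\eta)^n\,\bigl\|\log(h^{-1}\mbg^{(0)})-\log(h^{-1}\hat\mbg)\bigr\| .$$
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to the data $h^{-1}\mbf$ and translate back by Proposition~\ref{prop:equivariance}.
\end{proof}

\end{document}
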